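# R-Padé: Pointwise Convergent Padé Approximation by Slack Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Padé approximants are the standard tool for continuing a power series beyond its disc of convergence. Because of spurious poles, they converge in general only in capacity, and they can diverge at every nonzero point even for an entire function. Gonnet, Güttel and Trefethen asked whether some variant of Padé approximation converges pointwise. We answer yes for every single-valued function whose singularities form an unknown set of capacity zero, in the plane or in a disc. The method, R-Padé, adapts a regularization that Na and Lee proposed for singular temporal-difference equations. The numerator becomes a slack variable, and both numerator and denominator are penalized in one function-space norm. We prove an explicit error bound with the optimal geometric rate and the optimal sensitivity to noise. We also derive a procedure that removes all spurious poles and yields rational interpolants whose full sequence converges locally uniformly.

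## 1 Introduction

A Padé approximant is a rational function of prescribed degree that matches a power series to the highest possible order. Its convergence theory is limited by *spurious poles*, which correspond to no singularity of the function. Nuttall [16] and Pommerenke [18] proved that diagonal Padé approximants converge in measure, and in fact in capacity, when the function is holomorphic in the plane outside a closed set of capacity zero. This cannot be improved to pointwise convergence: Wallin [23] constructed an entire function whose diagonal approximants are unbounded at every nonzero point. Baker, Gammel and Wills conjectured that a subsequence converges locally uniformly, away from the poles, for every function meromorphic in a disc. Lubinsky [13] and Buslaev [6] disproved this.

Gonnet, Güttel and Trefethen [9] regularized the underlying Toeplitz system with the singular value decomposition, and raised the question of whether some variant of Padé approximation converges pointwise as the degrees grow. Mascarenhas [14] showed that their algorithm can retain spurious poles. Beckermann and Matos [4] excluded spurious poles for a well-conditioned subclass of approximants, and stressed the importance of a black-box procedure for eliminating them. To our knowledge, the available pointwise results for such variants require information about the singularities or further hypotheses on the function. Appendix G gives a comparison.

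A related difficulty occurs in reinforcement learning, where the projected Bellman equation can be singular. The R-GTD method of Na and Lee [15] adds a slack variable to every equation, so that the constraints have full row rank. It then penalizes the solution and the slack by the norms of the functions they represent. In this paper we apply that formulation to the Padé equations, with the numerator as the slack. We add one ingredient: the denominator is normalized at the point where the function is to be evaluated.

The contributions are the following.

**(a)** We define R-Padé by a least-squares problem that has a unique solution for every power series. A recursion that cannot break down solves it in $O(n^2)$ operations from $n$ coefficients (Proposition 3.1).

**(b)** We prove an explicit error bound (Theorem 4.1). It gives locally uniform convergence of the full sequence for all functions covered by the Nuttall–Pommerenke theorem or the Baker–Gammel–Wills conjecture.

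**(c)** We show that the optimal value of the least-squares problem separates spurious poles from necessary ones. This yields rational interpolants that converge locally uniformly for the same functions (Theorem 4.6). In the plane, the convergence is faster than geometric.

**(d)** We show that the rate in a disc and the noise exponent are optimal, and that the order of contact is essentially the largest that a convergent rational method can have (Section 5).

## 2 Preliminaries

### 2.1 Function class

Let $D_R=\{z:|z|<R\}$ for $0<R\le\infty$. A set is *polar* if it has logarithmic capacity zero. Every countable set is polar.

**Definition 2.1.** A power series $f=\sum_{k\ge0}f_kz^k$ belongs to $\mathcal F_R$ if it extends to a holomorphic function on $\Omega=D_R\setminus E$, where $E$ is a relatively closed polar subset of $D_R$ and $0\notin E$.

The set $E$ may contain poles and essential singularities, and it may be uncountable. No growth condition is imposed. Our algorithms see only $f_0,\dots,f_{n-1}$ and know nothing about $E$.

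For $R<\infty$, the Hardy space $H^2(D_R)$ has norm $\|h\|_R^2=\sum_k|h_k|^2R^{2k}$. For a bounded domain $G\ni0$, we write $g_G$ for its Green function with pole at $0$. Thus $g_{D_R}(z)=\log(R/|z|)$. The Euclidean norm of a vector is written $|\cdot|$.

### 2.2 Review of Padé approximation

**Problem 1 (diagonal Padé).** Find polynomials $p$ and $q\not\equiv0$ of degree at most $m$ such that $qf-p=O(z^{2m+1})$.

The numerator absorbs the first $m+1$ equations. With $q(0)=1$, the other $m$ equations form a square Toeplitz system, which may be singular. Even when it is nonsingular, nothing prevents $p$ and $q$ from nearly vanishing at the same point.

### 2.3 Review of R-GTD

Let $\Phi$ be a feature matrix with Gram matrix $B=\Phi^\top D\Phi\succ0$, and let $M\theta+b=0$ be a projected equation whose matrix may be singular. Na and Lee [15] replace it by the following problem.

**Problem 2 (R-GTD).** For $c>0$, solve
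$$\min_{\theta,w}\ \|\Phi\theta\|_D^2+c\,\|\Phi w\|_D^2\qquad\text{s.t.}\qquad M\theta+Bw+b=0 .$$

The constraint matrix $[\,M\ \ B\,]$ has full row rank for every $M$, so the problem has exactly one solution.

## 3 Regularized Padé approximation

We first state the regularized problem, then give a recursion, and finally express the solution in closed form.

In Problem 2, take the monomials $1,\dots,z^{n-1}$ as features and the uniform measure on $|z|=R$ as weighting. Put $q=1+z\,\Phi\theta$, and take the first $n$ Taylor coefficients of $qf$ as the projected residual. The slack is then $\Phi w=-p$, the constraint reads $qf-p=O(z^n)$, and the objective is $\|q\|_R^2+c\|p\|_R^2-1$. Allowing the normalization $q(0)=1$ to move to another point gives our formulation.

**Problem 3 (R-Padé).** Given $R<\infty$, $c>0$, $n\ge1$ and $z_0\in D_R$, solve
$$\min_{q,p\in H^2(D_R)}\ \|q\|_R^2+c\,\|p\|_R^2\qquad\text{s.t.}\qquad qf-p=O(z^n),\quad q(z_0)=1 .$$
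The *R-Padé value* at $z_0$ is $\hat f_n(z_0):=p(z_0)$.

Replacing $f(z)$ by $\sqrt c\,f(Rz)$ reduces everything to $R=c=1$. We state the algorithms in that case.

**Algorithm 1 (R-Padé).** Write
$$\Theta_k=\begin{pmatrix}a_k&b_k\\ \alpha_k&\beta_k\end{pmatrix},\qquad \Theta_0=I,\qquad J_0=1 .$$
For $k=0,\dots,n-1$:

1. Let $F_k$ be $J_k^{-1/2}$ times the coefficient of $z^k$ in $a_kf-\alpha_k$.
2. Set $J_{k+1}=(1+|F_k|^2)J_k$ and
$$\Theta_{k+1}(z)=\Theta_k(z)\,U_k\begin{pmatrix}1&0\\0&z\end{pmatrix},\qquad U_k=\frac1{\sqrt{1+|F_k|^2}}\begin{pmatrix}1&-\overline{F_k}\\F_k&1\end{pmatrix}.$$

The recursion uses only $f_0,\dots,f_{n-1}$, and it divides only by numbers that are at least $1$. It is a form of the known layer-stripping recursion for the $SU(2)$ nonlinear Fourier transform [1, 21]. One run solves Problem 3 for all $z_0$.

**Proposition 3.1.** Let $R=c=1$ and $X_n=|a_n|^2+|b_n|^2$. Then $X_n>0$ everywhere. Problem 3 has a unique solution, its optimal value is $(1-|z_0|^2)/X_n(z_0)$, and
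$$\hat f_n=\frac{\alpha_n\overline{a_n}+\beta_n\overline{b_n}}{|a_n|^2+|b_n|^2}. \tag{1}$$
For each $z_0$, the optimal $p/q$ is rational of degree at most $n$. For $z_0=0$, the solution is $(q,p)=J_n^{1/2}(a_n,\alpha_n)$, and both polynomials have degree at most $n-1$.

The proof is in Appendix B. Since the optimal $p/q$ depends on $z_0$, the function $\hat f_n$ is rational in $z$ and $\bar z$. It has no poles. Approximants that are rational in $z$ alone are constructed in Section 4.2.

## 4 Convergence of R-Padé

We first bound the error of $\hat f_n$. We then use that bound to remove the spurious poles of $\alpha_n/a_n$.

### 4.1 Error bounds for the R-Padé value

**Theorem 4.1.** Let $G\subset D_R$ be any domain containing $0$ on which $f$ is holomorphic with $|f|\le M$. For all $n\ge1$ and $z\in G\setminus\{0\}$,
$$|f(z)-\hat f_n(z)|\le\frac{1+cM^2}{\sqrt c}\left(\frac R{|z|}\right)^{n}e^{-2n\,g_G(z)} . \tag{2}$$
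Also $\hat f_n(0)=f(0)$.

The method does not depend on $G$, so (2) holds for all admissible domains at once. Removing a small neighborhood of a polar set changes the Green function arbitrarily little. This gives the pointwise convergence asked for in [9].

**Corollary 4.2.**

(i) Let $R<\infty$ and $f\in\mathcal F_R$. For every compact $K\subset\Omega$ and every $\varepsilon>0$, there is a constant $C$ such that
$$|f(z)-\hat f_n(z)|\le C\,e^{\varepsilon n}\,(|z|/R)^n\qquad(z\in K,\ n\ge1).$$

(ii) Let $f\in\mathcal F_\infty$ and $\lambda>1$. If $\hat f_n(z)$ is computed with $R=\lambda(1+\lfloor|z|\rfloor)$, then $\limsup_n\sup_K|f-\hat f_n|^{1/n}\le1/\lambda$ for every compact $K\subset\Omega$.

Thus R-Padé attains the rate that Taylor polynomials would have if the singularities in $E$ were absent. The same is true for noisy coefficients.

**Corollary 4.3.** Let $0<\rho<R<\infty$ and $f\in\mathcal F_R$. Suppose that the data satisfy $|\tilde f_k-f_k|\le\eta\rho^{-k}$. Run R-Padé on these data with $n=\lfloor\log(1/\eta)/\log(R/\rho)\rfloor$. As $\eta\to0$, the error at $z$ is at most
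$$\eta^{\,\omega(z)-o(1)},\qquad \omega(z)=\frac{\log(R/|z|)}{\log(R/\rho)},$$
uniformly over the noise and over compact subsets of $\Omega\cap\{|z|\ge\rho\}$.

These three results are proved in Appendix C.

### 4.2 Elimination of spurious poles

The direct analogue of R-GTD is Problem 3 with $z_0=0$. It suffices when $f$ is meromorphic near the closed disc. As in [15], the limit is a distinguished element of an affine solution set.

**Proposition 4.4.** Let $R=c=1$. Suppose that $f=p_*/q_*$ with $p_*,q_*\in H^2(D_1)$ and $q_*(0)=1$. Then $\alpha_n/a_n\to f$ locally uniformly on $D_1$ in the spherical metric.

A general $f\in\mathcal F_1$ has no such representation, and we must decide which zeros of $a_n$ to trust. The optimal value of Problem 3 provides a test. It grows subexponentially on compact subsets of $\Omega$, so we keep a zero only if the optimal value is exponentially large nearby.

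**Algorithm 2 (pruned R-Padé).** Fix $t\in(0,1)$ and run Algorithm 1.

1. Set $S_n=\{z:|z|\le t,\ X_n(z)\le t^{2n}\}$ and $\delta_n=(1+\log J_n)/n$.
2. Let $Q_n$ be the monic polynomial whose zeros are the zeros of $a_n$ within distance $2\delta_n$ of $S_n$, with multiplicity. If there are none, set $Q_n=1$.
3. Let $P_n$ be the Taylor polynomial of $Q_nf$ of degree $n-1$. Return $P_n/Q_n$.

Since $a_n(0)\ne0$, the output has degree at most $n-1$ and satisfies $f-P_n/Q_n=O(z^n)$.

**Theorem 4.5.** Let $f\in\mathcal F_1$. Then $\deg Q_n=o(n)$, and for every compact $K\subset\Omega\cap D_t$,
$$\limsup_{n\to\infty}\ \sup_K|f-P_n/Q_n|^{1/n}\le t^{-3}\max_K|z| .$$
In particular, $P_n/Q_n\to f$ locally uniformly on $D_{t^3}\setminus E$.

Proposition 4.4 and Theorem 4.5 are proved in Appendix D.

To reach all of $D_R$, including the case $R=\infty$, we choose the parameters by a comparison rule in the style of Lepskii [12]. Fix radii $0<\rho_1<\rho_2<\cdots$ tending to $R$. Let $r_{n,j}$ be the output of Algorithm 2, rescaled to the disc $D_{\rho_{j+2}}$, with $t^3=\rho_{j+1}/\rho_{j+2}$. Define
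$$\kappa(\zeta)=\frac1{1+|\zeta|}-\frac1{1+R},\qquad \kappa_j=\kappa(\rho_j).$$
For a rational function $r$, define
$$\Lambda_r(z)=\inf_{\zeta\in D_R}\Big\{|z-\zeta|+\frac{\kappa(\zeta)}{1+|r(\zeta)|}\Big\}.$$
This function vanishes at every pole of $r$ in $D_R$, however small the residue. Let $k_n$ be the largest $k\le n$ such that
$$\sup_{D_R}|\Lambda_{r_{n,k}}-\Lambda_{r_{n,j}}|\le2\kappa_j\qquad\text{for all }j\le k, \tag{3}$$
and put $r_n=r_{n,k_n}$. The index $k=1$ always satisfies (3).

**Theorem 4.6.** Let $0<R\le\infty$. The rational function $r_n$ depends on $f$ only through $f_0,\dots,f_{n-1}$, has degree at most $n-1$, and satisfies $f-r_n=O(z^n)$. For every $f\in\mathcal F_R$ and every compact $K\subset\Omega$, it has no pole in $K$ for all large $n$, and
$$\limsup_{n\to\infty}\ \sup_K|f-r_n|^{1/n}\le\frac{\max_K|z|}{R}.$$

The proof is in Appendix E. For $R=\infty$ the right-hand side is $0$. This is the conclusion of the Nuttall–Pommerenke theorem with no exceptional set.

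## 5 Sharpness

**Rate.** For $G=D_R$ and $c=M=1$, the bound (2) equals $2(|z|/R)^n$. The functions $\pm(z/R)^n$ share their first $n$ coefficients, so every method has error at least $(|z|/R)^n$ on one of them.

**Noise.** With $n$ as in Corollary 4.3, both functions $\pm(z/R)^{n+1}$ are consistent with the zero data. Every method therefore has error at least $(|z|/R)\,\eta^{\omega(z)}$ on one of them.

**Order of contact.** At degree $m$, Problem 1 imposes $2m+1$ conditions, whereas Theorem 4.6 imposes $m+1$. Giving up the others is necessary.

**Proposition 5.1.** For any integers $s_m\to\infty$, there is an entire function $f$ with the following property. For infinitely many $m$, every rational $r$ of degree at most $m$ with $f-r=O(z^{m+s_m})$ has a pole at $z=1$.

The proof, in Appendix F, adapts a classical example of Perron [17].

## 6 Conclusion and limitations

Treating the Padé numerator as a penalized slack variable gives a pointwise convergent method for every single-valued function with a polar singular set. The same computation identifies the spurious poles, and removing them gives locally uniformly convergent rational interpolants.

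Functions with branch points inside $D_R$ are covered only in part. Theorem 4.1 gives convergence wherever $2g_G(z)>\log(R/|z|)$ for some admissible $G$, but we do not obtain a pointwise version of Stahl's theorem [20]. Theorems 4.5 and 4.6 are asymptotic. All results assume exact arithmetic, and we have not tested the algorithms numerically.

## Appendix A. Mathematical preliminaries

We use the following standard facts [19, Sections 3.6 and 4.4].

- Removing a relatively closed polar set from a domain leaves a domain. Such a set is removable for bounded holomorphic functions.
- For a bounded domain $G\ni0$, the Green function is characterized as follows: $g_G+\log|z|$ is harmonic in $G$, $g_G$ is bounded away from the point $0$, and $g_G\to0$ at all boundary points outside a polar set.
- If domains $G_j$ increase to a bounded domain $G$, then $g_{G_j}$ increases to $g_G$.
- Let $u$ be subharmonic and bounded above on a bounded domain. If $\limsup u\le A$ at all boundary points outside a polar set, then $u\le A$.

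**Lemma A.1.** Let $G\ni0$ be a bounded domain. Let $y:G\to\mathbb C^d$ be holomorphic, with $|y|\le A$ and $y=O(z^n)$. Then $|y(z)|\le Ae^{-ng_G(z)}$ on $G\setminus\{0\}$.

*Proof.* The function $\log|y|+ng_G=\log|y/z^n|+n(g_G+\log|z|)$ is subharmonic and bounded above on $G$. Its boundary limsup is at most $\log A$ outside a polar set. The last fact above applies. ∎

**Lemma A.2.** Let $R<\infty$, let $\Omega$ be as in Definition 2.1, and let $K\subset\Omega$ be compact. For every $\varepsilon>0$, there is a domain $G\supset K\cup\{0\}$ with compact closure in $\Omega$ such that
$$g_G(z)\ge\log(R/|z|)-\varepsilon\qquad(z\in K\setminus\{0\}).$$

*Proof.* Since $E$ is polar, the characterization above gives $g_\Omega(z)=\log(R/|z|)$. Exhaust $\Omega$ by increasing, relatively compact domains $G_j\supset K\cup\{0\}$. The continuous functions $g_{G_j}+\log|z|$ increase to $\log R$. By Dini's theorem, the convergence is uniform on $K$. ∎

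## Appendix B. Proof of Proposition 3.1

Let $R=c=1$, and define the row vectors
$$x_k=(a_k,b_k)=(1,0)\,\Theta_k,\qquad y_k=(u_k,v_k)=(f,-1)\,\Theta_k .$$

**Lemma B.1.** For every $k\ge0$, the following hold.

(i) The matrix $\Theta_k$ is unitary on $|z|=1$, and $\det\Theta_k=z^k$. On $|z|\le1$, the operator norms satisfy $\|\Theta_k\|\le1$ and $\|\Theta_k'\|\le k$. The entries have degree at most $k$. For $k\ge1$, the first column has degree at most $k-1$.

(ii) $x_k(0)=(J_k^{-1/2},0)$, $\ u_k=O(z^k)$, and $v_k=-J_k^{1/2}z^k+O(z^{k+1})$.

(iii) A pair $q,p\in H^2$ satisfies $qf-p=O(z^k)$ if and only if $(q,p)^\top=\Theta_kh$ for some $h\in H^2\times H^2$.

*Proof.* Each $U_k$ is unitary with determinant $1$. Part (i) follows from the product form of $\Theta_k$ and the product rule.

Part (ii) holds for $k=0$, where $x_0=(1,0)$ and $y_0=(f,-1)$. Assume it for $k$, and put $s=(1+|F_k|^2)^{1/2}$. By the definition of $F_k$, we have $u_k=J_k^{1/2}F_kz^k+O(z^{k+1})$. Hence
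$$u_{k+1}=\frac{u_k+F_kv_k}{s}=O(z^{k+1}),\qquad v_{k+1}=\frac{z(v_k-\overline{F_k}u_k)}{s}=-sJ_k^{1/2}z^{k+1}+O(z^{k+2}).$$
Also $a_{k+1}(0)=a_k(0)/s$ and $b_{k+1}(0)=0$. This proves (ii).

For (iii), if $(q,p)^\top=\Theta_kh$, then $qf-p=y_kh=O(z^k)$. The converse is trivial for $k=0$. Assume it for $k$, and let $qf-p=O(z^{k+1})$. Write $(q,p)^\top=\Theta_kU_k(h_1,h_2)^\top$ with $h_1,h_2\in H^2$. Then
$$qf-p=u_{k+1}h_1+(v_{k+1}/z)\,h_2 .$$
The coefficient of $z^k$ on the right is $-J_{k+1}^{1/2}h_2(0)$, so $h_2(0)=0$. Therefore $(q,p)^\top=\Theta_{k+1}(h_1,h_2/z)^\top$. ∎

*Proof of Proposition 3.1.* We have $X_n(0)=1/J_n$. For $z\ne0$, we have $X_n(z)>0$ because $\det\Theta_n(z)\ne0$.

By Lemma B.1, the feasible pairs are $\Theta_nh$ with $x_n(z_0)h(z_0)=1$, and the objective equals $\|h\|_{H^2}^2$. Two applications of the Cauchy–Schwarz inequality give
$$1\le X_n(z_0)\,|h(z_0)|^2\le X_n(z_0)\,\frac{\|h\|_{H^2}^2}{1-|z_0|^2}.$$
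Among feasible $h$, equality holds exactly for
$$h(z)=\frac{1-|z_0|^2}{1-\overline{z_0}z}\cdot\frac{x_n(z_0)^*}{X_n(z_0)},$$
where $*$ denotes the conjugate transpose. Evaluating the second component of $\Theta_nh$ at $z_0$ gives (1). The scalar factor in $h$ cancels in $p/q$, which gives the degree bound. For $z_0=0$, we get $h=(J_n^{1/2},0)^\top$. ∎

## Appendix C. Proofs of Theorem 4.1 and its corollaries

*Proof of Theorem 4.1.* By scaling, assume $R=c=1$. Since $y_n=fx_n-(\alpha_n,\beta_n)$, formula (1) gives
$$f-\hat f_n=\frac{y_nx_n^*}{|x_n|^2},\qquad\text{so}\qquad|f-\hat f_n|\le\frac{|y_n|}{|x_n|}.$$
In particular, the error vanishes at $0$. Next,
$$a_nv_n-b_nu_n=-\det\Theta_n=-z^n,\qquad\text{so}\qquad|x_n|\,|y_n|\ge|z|^n. \tag{4}$$
Therefore $|f-\hat f_n|\le|y_n|^2/|z|^n$.

On $G$, we have $|y_n|\le(1+M^2)^{1/2}$ because $\|\Theta_n\|\le1$. Also $y_n=O(z^n)$. Lemma A.1 yields
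$$|y_n(z)|^2\le(1+M^2)\,e^{-2ng_G(z)}, \tag{5}$$
and (2) follows. ∎

*Proof of Corollary 4.2.* For (i), take $G$ from Lemma A.2 with $\varepsilon/2$ in place of $\varepsilon$. The function $f$ is bounded on $G$, so (2) applies. For (ii), cover $K$ by the finitely many nonempty compact sets $K\cap\{j-1\le|z|\le j\}$, and apply (i) to each with $R=\lambda j$. ∎

*Proof of Corollary 4.3.* The data are the first $n$ coefficients of $f+\Delta$, where $\Delta=\sum_{k<n}(\tilde f_k-f_k)z^k$. Since $\eta\le(\rho/R)^n$,
$$\sup_{D_R}|\Delta|\le\frac{\rho}{R-\rho},\qquad|\Delta(z)|\le n\,(|z|/R)^n\quad(|z|\ge\rho).$$
Apply Theorem 4.1 to $f+\Delta$ on the domain used in Corollary 4.2(i). The bound $M$ can be chosen independently of the noise and of $\eta$. For every $\varepsilon>0$, the total error is thus at most $(Ce^{\varepsilon n}+n)(|z|/R)^n$. Finally, $(|z|/R)^n\le(R/\rho)\,\eta^{\omega(z)}$ and $n=O(\log(1/\eta))$. ∎

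We also need the following consequence.

**Lemma C.1.** If $f\in\mathcal F_1$, then $n^{-1}\log X_n\to0$ locally uniformly on $\Omega$. In particular, $\delta_n\to0$.

*Proof.* Enlarge the compact set $K$ so that it contains a disc around $0$. By (4), (5) and Lemma A.2,
$$1\ge X_n\ge e^{-2\varepsilon n}/(1+M^2)$$
on $K\setminus\{0\}$, and hence on $K$ by continuity. At $0$, this gives $\log J_n=o(n)$. ∎

## Appendix D. Proofs of Proposition 4.4 and Theorem 4.5

*Proof of Proposition 4.4.* For $z_0=0$, the feasible sets of Problem 3 are closed affine sets that decrease in $n$ and contain $(q_*,p_*)$. Let $\xi_n$ be their minimum-norm elements. Then $\|\xi_n\|^2=J_n$ is nondecreasing and bounded. By Pythagoras' theorem, $\|\xi_m-\xi_n\|^2=J_m-J_n$ for $m\ge n$.

Hence $\xi_n$ converges in $H^2\times H^2$, and therefore locally uniformly. Its limit $(q,p)$ has minimum norm subject to $qf=p$ and $q(0)=1$.

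Suppose that $q$ and $p$ had a common zero $\zeta\in D_1$. Multiplying both by $\zeta(1-\bar\zeta z)/(\zeta-z)$ would preserve the constraints and multiply the norm by $|\zeta|<1$. So there is no common zero, and the ratios converge locally uniformly in the spherical metric. ∎

*Proof of Theorem 4.5.* We drop the index $n$ from $a,b,\alpha,\beta,X,S,\delta,P,Q$ and $\hat f$. Throughout, $n$ is large. The constants and the $o(n)$ terms may depend on $f$, $t$ and $K$. Fix $t<t_1<t_2<1$, and let $T$ be the open $\delta$-neighborhood of $S$.

By Lemma C.1, $\delta\to0$, and $S$ misses a fixed neighborhood of $K\cup\{0\}$. Thus $T$ and the zeros of $Q$ lie in $D_{t_1}$ and stay at a fixed positive distance from $K\cup\{0\}$.

**Step 1: bounds on the denominator.** We have $|a|\le1$ on $\overline{D_1}$ and $a(0)=J_n^{-1/2}$. By Jensen's formula, the number $m$ of zeros of $a$ in $D_{t_2}$ satisfies $m\log(1/t_2)\le\frac12\log J_n$. Hence $\deg Q\le m\le Cn\delta=o(n)$, and
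$$|Q|\le e^{o(n)}\ \text{ on }D_1,\qquad|Q|\ge e^{-o(n)}\ \text{ on }K. \tag{6}$$

Write $a=\Pi\,\tilde a$, where $\Pi$ is the monic polynomial with those $m$ zeros. The maximum principle gives $|\tilde a|\le(1-t_2)^{-m}$ on $D_1$. Also $|\tilde a(0)|\ge J_n^{-1/2}$. The function $-\log\big((1-t_2)^m|\tilde a|\big)$ is therefore nonnegative and harmonic on $D_{t_2}$, with value $O(n\delta)$ at $0$. Harnack's inequality gives $|\tilde a|\ge e^{-C'n\delta}$ on $D_{t_1}$.

Every zero of $\Pi/Q$ is at distance more than $\delta$ from each point of $T$. So $|a/Q|\ge\delta^me^{-C'n\delta}$ on $T$. Since $\delta\log(1/\delta)\to0$, the function $Q/a$ is holomorphic on $T$ and
$$|Q/a|\le e^{o(n)}\quad\text{on }T. \tag{7}$$

**Step 2: $\hat f$ is almost holomorphic outside $S$.** From (1) and $a\beta-b\alpha=z^n$, direct computation gives
$$\hat f-\frac\alpha a=\frac{z^n\,\bar b}{aX},\qquad\bar\partial\hat f=\frac{z^n\,\overline{(ab'-a'b)}}{X^2}. \tag{8}$$
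Lemma B.1(i) gives $|(\alpha,\beta)|\le1$ and $|(a',b')|\le n$. On $\overline{D_t}\setminus S$ we have $X>t^{2n}$, and so
$$|\hat f|\le t^{-n},\qquad\frac{|b|}{X}\le t^{-n},\qquad|\bar\partial\hat f|\le n\,|z|^n\,t^{-3n}. \tag{9}$$

**Step 3: gluing.** Choose a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ near $S$, has compact support in $T$, and satisfies $|\bar\partial\chi|\le C/\delta\le Cn$. Take $\chi=0$ if $S$ is empty. The function
$$W=(1-\chi)\,Q\hat f+\chi\,\frac Qa\,\alpha$$
is smooth. By (8),
$$\bar\partial W=(1-\chi)\,Q\,\bar\partial\hat f-\bar\partial\chi\cdot\frac Qa\cdot\frac{z^n\bar b}{X}.$$
Both $1-\chi$ and $\bar\partial\chi$ vanish on $S$. Hence (6), (7) and (9) give, on $\overline{D_t}$,
$$|W|\le e^{o(n)}t^{-n},\qquad|\bar\partial W|\le e^{o(n)}|z|^nt^{-3n}. \tag{10}$$

**Step 4: comparison with the numerator.** Put $V=(W-P)/z^n$. Near $0$ we have $\chi=0$ and $a\ne0$, so (8) gives
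$$V=\frac{Q\,\bar b}{aX}+\frac{Q\alpha/a-P}{z^n}.$$
The last term is holomorphic at $0$, because $\alpha/a=f+O(z^n)$ and $P=Qf+O(z^n)$. Thus $V$ is smooth on $\overline{D_t}$.

For $z\in D_t$, the Cauchy–Pompeiu formula reads
$$V(z)=\frac1{2\pi i}\oint_{|\zeta|=t}\frac{W(\zeta)-P(\zeta)}{\zeta^n(\zeta-z)}\,d\zeta-\frac1\pi\int_{D_t}\frac{\bar\partial W(\zeta)}{\zeta^n(\zeta-z)}\,dA(\zeta).$$
The term containing $P$ integrates to zero: its poles are inside the contour, and it is $O(\zeta^{-2})$ at infinity. By (10), $|V|\le e^{o(n)}t^{-3n}$ on $K$.

On $K$ we have $W=Q\hat f$. Using (6),
$$|\hat f-P/Q|=\frac{|z|^n|V|}{|Q|}\le e^{o(n)}\big(|z|/t^3\big)^n .$$
Adding the bound of Corollary 4.2(i) completes the proof. ∎

## Appendix E. Proof of Theorem 4.6

The claims about dependence on the data, degree and order of contact hold for every $r_{n,j}$, and hence for $r_n$.

By removability, we may delete from $E$ all points near which $f$ is bounded. Then $f$ is unbounded near every point of $E$. Put $\varphi=\kappa/(1+|f|)$ on $\Omega$, and define
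$$\Lambda_f(z)=\inf_{\zeta\in\Omega}\{|z-\zeta|+\varphi(\zeta)\}.$$
This function is $1$-Lipschitz, positive on $\Omega$, and zero on $E$. It satisfies $\Lambda_f\le\varphi$ on $\Omega$ and $\Lambda_f\le\kappa$ on $D_R$.

**Step 1: a fixed candidate.** We claim that for each $j$ and all large $n$,
$$\sup_{D_R}|\Lambda_{r_{n,j}}-\Lambda_f|\le\kappa_j. \tag{11}$$
Let $\varphi_n=\kappa/(1+|r_{n,j}|)$. By Theorem 4.5, $\varphi_n\to\varphi$ locally uniformly on $D_{\rho_{j+1}}\setminus E$.

For the lower bound, we show that $\varphi_n(\zeta)\ge\Lambda_f(\zeta)-\kappa_j$ for all $\zeta\in D_R$. If $|\zeta|>\rho_j$ or $\operatorname{dist}(\zeta,E)<\kappa_j$, the right-hand side is nonpositive. The remaining points form a compact subset of $D_{\rho_{j+1}}\setminus E$, on which the inequality holds for large $n$ by uniform convergence. Since $\Lambda_f$ is $1$-Lipschitz, it follows that $\Lambda_{r_{n,j}}\ge\Lambda_f-\kappa_j$.

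For the upper bound, note that the graph of $\varphi$ over $\Omega\cap\overline{D_{\rho_j}}$ is totally bounded. So there is a finite set $Z\subset\Omega\cap\overline{D_{\rho_j}}$ such that each $\zeta\in\Omega\cap\overline{D_{\rho_j}}$ has some $\zeta'\in Z$ with
$$|\zeta-\zeta'|+|\varphi(\zeta)-\varphi(\zeta')|\le\kappa_j/2 .$$
For large $n$, we have $|\varphi_n-\varphi|\le\kappa_j/2$ on $Z$. Hence, for all such $\zeta$ and all $z$,
$$\Lambda_{r_{n,j}}(z)\le|z-\zeta|+\varphi(\zeta)+\kappa_j .$$
The same inequality holds for $\zeta\in\Omega$ with $|\zeta|>\rho_j$, because then $\varphi_n(\zeta)\le\kappa_j$. Taking the infimum over $\zeta\in\Omega$ proves (11).

**Step 2: the selected candidate.** Fix $j$. For large $n$, (11) holds for every index $i\le j$. Since $\kappa_i+\kappa_j\le2\kappa_i$, the index $j$ satisfies (3), and so $k_n\ge j$. Combining (3) for $k_n$ with (11) gives $\sup|\Lambda_{r_n}-\Lambda_f|\le3\kappa_j$. As $\kappa_j\to0$, we conclude that $\Lambda_{r_n}\to\Lambda_f$ uniformly.

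**Step 3: the rate.** We have $1/(1+|r_n|)\ge\Lambda_{r_n}$, and $\Lambda_f$ has a positive minimum on each compact subset of $\Omega$. Thus, on each such set, the functions $r_n$ are pole-free and uniformly bounded for large $n$.

Let $R'=R$ if $R$ is finite. Otherwise, let $R'$ be any finite number larger than $\max_K|z|$. Take $G$ from Lemma A.2 for the disc $D_{R'}$. Lemma A.1, applied to $f-r_n=O(z^n)$ on $G$, gives
$$|f(z)-r_n(z)|\le C\,e^{\varepsilon n}(|z|/R')^n\qquad(z\in K)$$
for large $n$. Take $n$-th roots and let $\varepsilon\to0$. If $R=\infty$, also let $R'\to\infty$. ∎

## Appendix F. Proof of Proposition 5.1

Set $\ell_1=0$. Given $\ell_j$, choose $m_j$ larger than its predecessors with $s_{m_j}\ge\ell_j+2$, and put $\ell_{j+1}=m_j+s_{m_j}$. Define $f_k=1/\ell_{j+1}!$ for $\ell_j\le k<\ell_{j+1}$. Then $0<f_k\le1/k!$, so $f$ is entire. Moreover,
$$f=\frac{A_j}{1-z}+O(z^{\ell_{j+1}}),\qquad A_j=(1-z)\sum_{k<\ell_j}f_kz^k+\frac{z^{\ell_j}}{\ell_{j+1}!},$$
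where $\deg A_j\le\ell_j$ and $A_j(1)\ne0$.

Suppose that $r=p/q$ has degree at most $m_j$ and $f-r=O(z^{\ell_{j+1}})$. The polynomial $(1-z)p-qA_j$ has degree at most $m_j+\ell_j+1<\ell_{j+1}$ and vanishes to order $\ell_{j+1}$ at $0$. It is therefore zero. Hence $r=A_j/(1-z)$, which has a pole at $1$. ∎

## Appendix G. Comparison with prior methods

**1. Regularization of the Toeplitz block.** The method of [9] lowers the degrees until the Toeplitz block has full numerical rank. This alone does not exclude spurious poles [4, 14]. R-Padé also penalizes the numerator, and that produces the unitary factorization behind (4).

**2. Methods that use prior information.** De Montessus' theorem and its least-squares analogue [10] concern finitely many poles whose number is known. Interpolation with prescribed denominators [5, 22] requires knowledge of where the singularities lie. The last step of Algorithm 2 is a Padé-type approximation in the sense of [5], but its denominator comes from the data.

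**3. Conditional convergence results.** Gonchar [8] showed that, in suitable domains, the absence of poles implies uniform convergence of diagonal Padé approximants. For Weyl functions of bounded complex Jacobi matrices, one obtains convergence on the resolvent set by combining two consecutive Padé approximants with weights that depend on $\bar z$ [2, 3]. That construction is the closest precedent for (1) and for the determinant argument (4). It assumes bounded recurrence coefficients, whereas Theorem 4.1 places no condition on the $F_k$.

**4. Minimum-norm denominators.** In linear prediction, the minimum-norm filter for a finite sum of exponentials keeps its extraneous zeros on one side of the unit circle [11]. Proposition 4.4 rests on the same mechanism and is close to the square-summable theory in [1, 21]. For general $f\in\mathcal F_1$, the sequence $(F_k)$ need not be square-summable.

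**5. Stable extrapolation.** The exponent in Corollary 4.3 is the three-circles exponent familiar from extrapolation of functions without singularities (compare [7]). The corollary shows that an unknown polar singular set does not lower it.
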